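# A Short Proof of the Fairness-Privacy-Utility Trade-off in Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

When votes are randomized for privacy, the utility and the group imbalance of an alternative must be estimated from noisy reports. Mohsin, Liu, Chen, Rossi, and Xia (2022) bound the errors of both estimates in their fairness-privacy-utility trade-off theorem. We give a short, self-contained proof of this theorem with the same constants. The triangle inequality replaces the extremal lemma and the chain of algebra that make up most of the original argument. This also closes a gap, since the extremal lemma can fail. The imbalance bound requires its denominator to be positive, and we show that this implicit condition cannot be dropped. Finally, a second short argument lowers the failure probability and gives a bound for every alternative with positive utility.

## 1. Introduction

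A collective decision can serve the voters well on average and still serve one group much better than another. Mohsin et al. (2022) measure this by *group imbalance*, the gap between the average utilities of two groups divided by the overall average utility. Computing it requires votes labeled by group, so they protect the agents by randomizing each vote before it is collected.

Their Theorem 7 is the result that connects efficiency, fairness, and privacy, and it is the subject of this paper. It says that, with high probability, the aggregator neither underestimates utility by much nor overestimates imbalance by much. The utility bound is a direct application of Hoeffding's inequality. For the imbalance bound, the original proof confines the two group estimates to a rectangle and looks for the point of the rectangle at which the estimated imbalance is largest. It then converts the value at that point into the stated bound.

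We show that this optimization is unnecessary (Theorem 1). Write $W_1,W_2$ for the group utilities, $W$ for the overall utility, and $I=|W_1-W_2|/W$ for the imbalance. For a certain error level $\delta$, the stated bound is

$$
I+\frac{(I+1)\delta}{W-\delta}=\frac{|W_1-W_2|+\delta}{W-\delta}.
$$

So it is enough to know that the numerator and the denominator of the imbalance each move by at most $\delta$.

The condition $W>\delta$ is not printed in the original theorem, although its proof uses it. Without the condition the statement is false (Example 1). We prove the theorem whenever $W>\delta$, and then give a sharper bound that needs only $W>0$ (Theorem 2). We use no lemma from the original paper.

## 2. Related Work

**Fairness and Privacy in Voting.** The model, the estimators, and the trade-off theorem are due to Mohsin et al. (2022); see also their extended abstract (Mohsin et al., 2023). Theirs is the only earlier proof of the theorem that we know of. Our first proof keeps their use of Hoeffding's inequality and their union bound over the groups, and replaces everything after it. The noise mechanism is a form of randomized response (Warner, 1965), and the privacy notion goes back to Evfimievski et al. (2003). Other work considers locally private estimation of positional scores (Wang et al., 2019), trade-offs between privacy and voting axioms (Li et al., 2025), and the margin a private rule needs to find the true winner (Hillebrand et al., 2026).

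**Estimating Ratios.** Both of our ways of handling a ratio are classical. Bounding the numerator and denominator separately, as in Section 4, is the rectangle construction described by von Luxburg and Franz (2007, Section 4). Clearing the denominator to obtain a linear statistic, as in Section 5, is the idea of Fieller (1954). Derumigny et al. (2019) give finite-sample bounds for ratios of i.i.d. means, including bounds based on Hoeffding's inequality. We claim no new probabilistic tool. Our contribution is to show that these elementary ideas give the trade-off theorem with no loss in its constants.

## 3. Preliminaries

This section recalls the setting of Mohsin et al. (2022) and the one concentration inequality we need.

### 3.1 Utility and Group Imbalance

There are $m\ge2$ alternatives and $n=n_1+n_2$ agents, divided into two nonempty groups of sizes $n_1$ and $n_2$. Agent $j$ has a ranking $R_j$. The group profiles are $P_1$ and $P_2$, and the combined profile is $P$. A utility vector satisfies $u_1\ge\dots\ge u_m\ge0$ and $\Delta u_{\max}=u_1-u_m>0$. We set $u(a,R)=u_i$ when $a$ is in position $i$ of $R$.

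Fix an alternative $a$. Its average utility in a profile $Q$ is

$$
W(a,Q)=\frac1{|Q|}\sum_{R\in Q}u(a,R).
$$

We abbreviate $W=W(a,P)$ and $W_k=W(a,P_k)$, so that $W=(n_1W_1+n_2W_2)/n$. When $W>0$, the *group imbalance* of $a$ is

$$
I=\operatorname{Imb}(u,a,P_1,P_2)=\frac{|W_1-W_2|}{W}.
$$

### 3.2 Local Differential Privacy (DP)

Let $\mathcal X$ be the set of possible reports. It consists of the $m!$ rankings or, for top-1 utility, just the $m$ possible top choices. We use only that a report determines the utility of $a$, and that a uniformly random report gives $a$ expected utility $\bar u=(u_1+\dots+u_m)/m$.

Given $\varepsilon>0$, let

$$
p=\frac{e^\varepsilon-1}{|\mathcal X|+e^\varepsilon-1}.
$$

Each agent independently runs the *flipping-coin algorithm* $f_p$. She reports truthfully with probability $p$, and otherwise sends a uniformly random element of $\mathcal X$. Changing her vote changes the probability of any report by a factor of at most $1+p|\mathcal X|/(1-p)=e^\varepsilon$, so the algorithm is $\varepsilon$-local DP. The true profile is fixed, and all probabilities refer to this noise.

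The aggregator estimates utility by

$$
\hat W(a,Q)=\frac{W(a,f_p(Q))-(1-p)\bar u}{p}.
$$

With $\hat W=\hat W(a,P)$ and $\hat W_k=\hat W(a,P_k)$, the estimated imbalance is $\hat I=|\hat W_1-\hat W_2|/\hat W$. The utility estimates can be zero or negative, so our imbalance guarantees also assert that $\hat W>0$.

### 3.3 Hoeffding's Inequality

For completeness, we include the textbook proof (see Boucheron et al., 2013, Chapter 2).

**Lemma 1** (Hoeffding, 1963). *Let $S=\sum_jX_j$ be a finite sum of independent random variables, where $X_j$ takes finitely many values, all in an interval of length $\ell_j$. Let $V=\sum_j\ell_j^2>0$. For $t\ge0$, each of the events $S\ge\mathbb ES+t$ and $S\le\mathbb ES-t$ has probability at most $\exp(-2t^2/V)$.*

*Proof.* The function $\psi_j(\lambda)=\ln\mathbb E\,e^{\lambda(X_j-\mathbb EX_j)}$ satisfies $\psi_j(0)=\psi_j'(0)=0$. Its second derivative is the variance of $X_j$ after the distribution is reweighted in proportion to $e^{\lambda X_j}$. This is at most $\ell_j^2/4$, because $X_j$ stays within $\ell_j/2$ of the midpoint of its interval. Hence $\psi_j(\lambda)\le\lambda^2\ell_j^2/8$. For $\lambda\ge0$, independence and Markov's inequality give $\Pr[S\ge\mathbb ES+t]\le\exp(\lambda^2V/8-\lambda t)$. Take $\lambda=4t/V$. For the other tail, replace $S$ by $-S$. □

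## 4. Trade-off between Fairness, Efficiency and Privacy

We first state and prove the theorem, and then compare the proof with the original one.

### 4.1 The Theorem and Its Proof

Throughout, let

$$
L=\frac{\Delta u_{\max}}{p},\qquad \delta=L\left(n_1^{-0.3}+n_2^{-0.3}\right).
$$

**Theorem 1** (Mohsin et al., 2022, Theorem 7). *For every $\varepsilon>0$, the estimators above satisfy the following.*

*(1) For every $t\ge0$,*

$$
\Pr\left[\hat W\ge W-t\right]\ge1-\exp\left(-\frac{2t^2p^2n}{(\Delta u_{\max})^2}\right).
$$

*(2) If $W>\delta$, then*

$$
\Pr\left[\hat W>0\ \text{ and }\ \hat I\le I+\frac{(I+1)\delta}{W-\delta}\right]\ge1-2e^{-2n_1^{0.4}}-2e^{-2n_2^{0.4}}.
$$

*Proof.* The variables

$$
Y_j=\frac{u(a,f_p(R_j))-(1-p)\bar u}{p}
$$

are independent, and each lies in an interval of length $L$. The mean of $u(a,f_p(R_j))$ is $p\,u(a,R_j)+(1-p)\bar u$, so $\mathbb EY_j=u(a,R_j)$. For $Q\in\{P,P_1,P_2\}$, the estimate $\hat W(a,Q)$ is the average of the $Y_j$ over the agents of $Q$. Lemma 1 therefore gives, for either sign,

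$$
\Pr\left[\pm\big(\hat W(a,Q)-W(a,Q)\big)\ge t\right]\le\exp\left(-2|Q|t^2/L^2\right).
$$

Taking $Q=P$ proves (1).

For (2), let $e_k=\hat W_k-W_k$, and take $Q=P_k$ and $t=Ln_k^{-0.3}$ for $k=1,2$. By the union bound, $|e_1|+|e_2|\le\delta$ with at least the stated probability. On this event,

$$
\hat I=\frac{|W_1-W_2+e_1-e_2|}{W+\frac{n_1}{n}e_1+\frac{n_2}{n}e_2}\le\frac{IW+\delta}{W-\delta}=I+\frac{(I+1)\delta}{W-\delta},
$$

since, by the triangle inequality, the numerator is at most $IW+\delta$ and the denominator $\hat W$ is at least $W-\delta>0$. □

When $W=\delta$, the bound in (2) is undefined. The next example shows that it can be false when $W<\delta$.

**Example 1.** Let $m=2$, $\vec u=\langle2,1\rangle$, and $\varepsilon=\ln3$, so that $p=1/2$ and $L=2$. Take $n_1=n_2=32$, and let every agent rank $a$ last. Then $W=1$, $I=0$, and $\delta=\sqrt2$, so the proposed upper bound on $\hat I$ is $\sqrt2/(1-\sqrt2)<0$. But each $Y_j$ is $1/2$ or $5/2$, so $\hat I\ge0$ always. The bound holds with probability $0$, whereas $1-4e^{-8}>0.99$.

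### 4.2 Comparison with the Original Proof

After the union bound, Mohsin et al. (2022) take two further steps. The first is their Lemma 4, which asserts that if $|e_k|<Ln_k^{-0.3}$ for both groups, then

$$
\hat I<\frac{|W_1-W_2|+\delta}{W-L\,|n_1^{0.7}-n_2^{0.7}|/n}.\tag{$*$}
$$

Its proof separates the cases $W_1\ge W_2$ and $W_2\ge W_1$, and takes the worst errors to be those that push the two estimates apart. The second step is a chain of five manipulations of fractions that weakens $(*)$ to the bound in the theorem.

The last display of our proof replaces both steps. It needs no intermediate bound, no case distinction, and no knowledge of which errors are worst. This matters for correctness as well as length, because pushing the estimates apart need not be worst when one of them is negative.

**Example 2.** Let $m=2$, $\vec u=\langle1,0\rangle$, $\varepsilon=\ln3$, and $n_1=n_2=2^{20}$. Let the first group rank $a$ first and the second group rank it last. Then $W_1=1$, $W_2=0$, $Ln_k^{-0.3}=1/32$, and $\delta=1/16<W=1/2$. The right side of $(*)$ is $17/8$.

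With positive probability, the numbers of reports ranking $a$ first in the two groups are $512\cdot1505$ and $512\cdot481$. In that case $\hat W_1=993/1024$ and $\hat W_2=-31/1024$. Both errors have absolute value $31/1024<1/32$, yet $\hat I=1024/481>17/8$.

So $(*)$ can fail even when $W>\delta$. Our proof shows that the theorem itself is unaffected.

## 5. A Sharper Bound for Group Imbalance

The proof of Theorem 1 is complete, and nothing in this section is needed for it. Here we clear the denominator before applying Hoeffding's inequality. This gives a second proof of part (2) and also covers the range $0<W\le\delta$. Let $h=1/n_1+1/n_2$.

**Theorem 2.** *If $W>0$, then for every $c>I$,*

$$
\Pr\left[\hat W>0\ \text{ and }\ \hat I<c\right]\ge1-2\exp\left(-\frac{2(c-I)^2W^2}{L^2\,(h+c^2/n)}\right).
$$

*Proof.* The event holds exactly when both variables $Z_\pm=c\hat W\pm(\hat W_1-\hat W_2)$ are positive. Each has mean at least $cW-|W_1-W_2|=(c-I)W$. Each is also a linear combination of the $Y_j$ whose squared coefficients sum to

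$$
n_1\left(\frac cn\pm\frac1{n_1}\right)^2+n_2\left(\frac cn\mp\frac1{n_2}\right)^2=h+\frac{c^2}{n}.
$$

Apply Lemma 1 with $V=L^2(h+c^2/n)$ and $t=(c-I)W$ to bound $\Pr[Z_+\le0]$ and $\Pr[Z_-\le0]$, and add the two bounds. □

**Corollary 1.** *If $W>\delta$, the event in Theorem 1(2) has probability at least $1-2\exp\left(-2\min(n_1,n_2)^{0.4}\right)$.*

*Proof.* Take $c=(IW+\delta)/(W-\delta)>I$, for which $(c-I)W=(1+c)\delta$. Since $h+c^2/n\le(1+c)^2h$, Theorem 2 bounds the failure probability by $2\exp\left(-2\delta^2/(L^2h)\right)$. Finally,

$$
\delta^2/L^2\ge n_1^{-0.6}+n_2^{-0.6}\ge\min(n_1,n_2)^{0.4}\,h.\qquad\square
$$

Thus the term for the larger group can be deleted from the failure probability in Theorem 1(2).

## 6. Conclusions and Future Work

The fairness-privacy-utility trade-off follows from Hoeffding's inequality and the triangle inequality, once its bound is written as a single fraction. Both of our arguments use only that the $Y_j$ are independent, unbiased, and confined to intervals of length $L$. They therefore apply to any local mechanism with these properties.

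Hoeffding's inequality ignores the variance of the reports, which is small when $p$ is close to $1$. A natural next step is to determine the best possible error for estimating imbalance, over all $\varepsilon$-local DP mechanisms, as a function of the utility vector and the group sizes.

## References

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press.

Derumigny, A., Girard, L., & Guyonvarch, Y. (2019). On the construction of confidence intervals for ratios of expectations. arXiv:1904.07111.

Evfimievski, A., Gehrke, J., & Srikant, R. (2003). Limiting privacy breaches in privacy preserving data mining. In *Proceedings of the 22nd ACM Symposium on Principles of Database Systems*, pp. 211–222.

Fieller, E. C. (1954). Some problems in interval estimation. *Journal of the Royal Statistical Society, Series B*, *16*(2), 175–185.

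Hillebrand, Q., Manurangsi, P., Suppakitpaisarn, V., & Vajanopath, P. (2026). Decisive margins in differentially private voting. arXiv:2608.18772.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, *58*(301), 13–30.

Li, Z., Liu, A., Xia, L., Cao, Y., & Wang, H. (2025). Trading off voting axioms for privacy. In *Proceedings of the Conference on Uncertainty in Artificial Intelligence*. arXiv:2307.07219.

Mohsin, F., Liu, A., Chen, P.-Y., Rossi, F., & Xia, L. (2022). Learning to design fair and private voting rules. *Journal of Artificial Intelligence Research*, *75*, 1139–1176.

Mohsin, F., Liu, A., Chen, P.-Y., Rossi, F., & Xia, L. (2023). Learning to design fair and private voting rules (extended abstract). In *Proceedings of the 32nd International Joint Conference on Artificial Intelligence*, pp. 6931–6936.

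von Luxburg, U., & Franz, V. H. (2007). A geometric approach to confidence sets for ratios: Fieller's theorem, generalizations, and bootstrap. arXiv:0711.0198.

Wang, S., Du, J., Yang, W., Diao, X., Liu, Z., Nie, Y., Huang, L., & Xu, H. (2019). Aggregating votes with local differential privacy: Usefulness, soundness vs. indistinguishability. arXiv:1908.04920.

Warner, S. L. (1965). Randomized response: A survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association*, *60*(309), 63–69.
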